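\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

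\title{Exact tracking and asymptotic funnel control for nonlinear moments of the Fokker-Planck equation on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Fokker-Planck equation on a closed manifold. Its outputs are the expectations of finitely many smooth observables, and its inputs act through their gradients. The gain matrix depends on the density and may degenerate. We identify an explicit set of output values, generated by two kinds of traps, away from which a bound on the velocity of the output implies a bound on the input. After any positive time this bound is independent of the initial density. The criterion is sharp up to arbitrarily small perturbations of the observables. One kind of trap comes from local maxima; the other comes from Lie brackets and can confine the mass at saddle points. In a compact trap-free set, every Lipschitz reference starting at the initial output is tracked exactly by a unique bounded input. For funnels contained in such a set, the funnel controller has bounded input even if the funnel radius tends to zero. On the circle, the results cover any number of trigonometric moments and the whole interior of the moment space. We also show that moment guided diffusion on a closed manifold is well posed along trap-free Lipschitz moment paths, and that its relative entropy to the maximum entropy density is $O(\sigma^{-4})$ for large volatility~$\sigma$.
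\end{abstract}

\section{Introduction}

This work asks which motions of several moments of a diffusion can be enforced by a bounded input. Let $M$ be a closed Riemannian manifold, let $h:M\to\R^m$ be a vector of smooth observables, and write $h_u:=u^\top h$. We study the system
\begin{equation}\label{eq:FP}
 \dot p=c\Delta p-\Div\big(p\,(b+\nabla h_{u(t)})\big),\qquad y(t)=\int_M h(x)\,p(t,x)\dd x,
\end{equation}
with input $u$ and output $y$. The drift $b$ may be nonlinear, time-varying and of mean-field type. Typical outputs are the order parameters of a population of oscillators, a magnetization, or an alignment tensor.

Our starting point is the work of Berger~\cite{Berg21}. He proved that the funnel controller of~\cite{IlchRyan02,BergIlch21}, a feedback which needs no model, makes the mean of an Ornstein-Uhlenbeck process follow any bounded Lipschitz reference. The input stays bounded even when the prescribed error bound tends to zero. The proof uses that the mean obeys a closed differential equation whose gain does not depend on the density. For~\eqref{eq:FP} one has instead
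\begin{equation}\label{eq:ydot}
 \dot y=f+G(p)u,\qquad G(p)_{ij}=\int\nabla h_i\cdot\nabla h_j\;p,\qquad f=\int(c\Delta h+b\cdot\nabla h)\,p .
\end{equation}
The term $f$ is bounded. However, the \emph{gain matrix} $G(p)$ degenerates when the mass concentrates at critical points of some $h_\theta$, $\theta\ne0$. A large input can cause such a concentration, which in turn calls for a larger input. Exact tracking, and asymptotic tracking with bounded input, depend on whether diffusion stops this process.

We show that the answer is governed by two kinds of \emph{traps}. A trap is a probability measure $\mu$ which has a direction $\theta\in\ker G(\mu)\setminus\{0\}$ such that
\[
 \nabla^2h_\theta\le0\ \text{ on }\supp\mu,\qquad\text{or}\qquad \dim\ker G(\mu)\ge2\ \text{ and }\ \Delta h_\theta\le0\ \text{ on }\supp\mu .
\]
Let $\cT(h)\subset\R^m$ be the set of outputs of traps. For a compact set $R$ disjoint from $\cT(h)$ we prove the following.
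\begin{itemize}
\item Every Lipschitz reference in $R$ which starts at $y(0)$ is tracked exactly by a unique bounded input. There is no smallness condition on the drift or on the speed of the reference, and $c>0$ is arbitrary. After any positive time the bound is independent of the initial density (Theorem~\ref{Thm:exact}).
\item The funnel controller has a global solution with bounded input for every funnel in $R$ with Lipschitz centre and radius, also when the radius tends to zero (Theorem~\ref{Thm:funnel}).
\end{itemize}
Conversely, the uniform bound fails near each point of $\cT(h)$, after an arbitrarily small perturbation of $h$ if the trap is degenerate (Theorem~\ref{Thm:iff}). The second kind of trap occurs only with several inputs. Two oscillating inputs can hold the mass at saddle points, much as a Paul trap holds an ion~\cite{Paul90}, while the output moves at bounded speed.

The closest earlier results are the following. Berger and N\"uske~\cite{BergNues22} treat funnel control of the mean for Langevin dynamics under structural conditions on the potential. The Fokker-Planck equation with a prescribed mean is studied in~\cite{DreyHuth15,EberNiet17}; there $G\equiv1$. Kalise, Moschen and Pavliotis~\cite{KaliMosc26} use finitely many gradient inputs for local stabilization based on a model. Exact tracking for general $h$, with $b=0$ and $c=\sigma^2$, is the \emph{moment guided diffusion} of Lempereur et al.~\cite{LempCuve26}, posed there on Euclidean space. They assume existence of solutions, except for quadratic observables and for a regularized dynamics with fixed moments. They conjecture convergence to the maximum entropy density at the rate $O(\sigma^{-2})$. Corollary~\ref{Cor:maxent} gives existence and convergence on closed manifolds for trap-free moment paths.

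Our results do not contain those of~\cite{Berg21}: the state space is compact, the control direction is known, and there is no additive disturbance. At traps of the second kind on a closed manifold we prove the loss of uniform bounds, not blow-up in finite time. Blow-up is proved for nondegenerate traps of the first kind, and for one trap of the second kind in an Ornstein-Uhlenbeck example.

\subsection{Nomenclature}
The manifold $M$ is smooth, compact, connected, without boundary and of dimension $n\ge1$. We embed it isometrically in a Euclidean space and regard tangent vectors as vectors of that space. Integrals without a measure refer to the normalized volume. The Hessian $\nabla^2F(x)$ is viewed as a symmetric operator on $T_xM$.

The space $\cP$ of probability measures on $M$ carries the weak topology. It is compact and is metrized by the Wasserstein distance $W_1$. The subset $\cP_+$ consists of the smooth positive densities, and $I(p)=\int|\nabla p|^2/p$ is the Fisher information. The \emph{moment space} $K$ is the convex hull of $h(M)$.

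Constants $C$ may change from line to line. They depend only on $M$, $h$, $c$, the bound $\bar b$ below and the data fixed in the respective statement, and never on the solution.

\subsection{The controlled Fokker-Planck equation}
Throughout we assume:
\begin{enumerate}
\item $c>0$, $h\in C^\infty(M;\R^m)$, and $1,h_1,\dots,h_m$ are linearly independent;
\item $b(t,x)=\int\kappa(t,x,z)\,p(t,z)\dd z$, where $\kappa(t,x,z)\in T_xM$ is measurable, smooth in $x$, and bounded together with each of its $x$-derivatives. We set $\bar b:=\sup|\kappa|$.
\end{enumerate}
If $\kappa$ does not depend on $z$, then $b$ is an ordinary drift. By~(i), $G(p)$ is positive definite for every $p\in\cP_+$.

\subsection{Control objective}
Given a Lipschitz reference $\yr$, let $e=y-\yr$. We seek a bounded input which achieves either $e\equiv0$, or $\varphi(t)|e(t)|<1$ for a prescribed and possibly unbounded function $\varphi$. In the second case the feedback must not use $c$, $b$ or $p$. The property of the system behind these objectives is the following variant of output-input stability~\cite{LibeMors02}.

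\begin{definition}\label{Def:mp}
System~\eqref{eq:FP} is \emph{uniformly minimum phase} on $R\subset\R^m$ if for each $B>0$ there are $T,U>0$ with the following property. Every solution with $y(t)\in R$ and $|\dot y(t)|\le B$ on its interval of existence $[0,t_*)$ satisfies $|u(t)|\le U$ for almost all $t\in[T,t_*)$.
\end{definition}

\subsection{Organization of the paper}
Section~\ref{Sec:traps} introduces the traps. Section~\ref{Sec:sol} contains the main technical step, the construction of a storage function which controls $G(p)^{-1}$. It is applied to exact tracking in Section~\ref{Sec:exact} and to funnel control in Section~\ref{Sec:funnel}. Sharpness is proved in Section~\ref{Sec:sharp}, and Section~\ref{Sec:ex} gives examples.

\section{The gain matrix and its traps}\label{Sec:traps}

For $\mu\in\cP$ let $\lambda(\mu)$ be the smallest eigenvalue of $G(\mu)$, and let
\[
 W(\mu):=\ker G(\mu)=\{\theta\in\R^m\mid\nabla h_\theta=0\text{ on }\supp\mu\}.
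\]

\begin{definition}\label{Def:trap}
A measure $\mu\in\cP$ is a \emph{trap} if there is a unit vector $\theta\in W(\mu)$ such that one of the following holds:
\begin{itemize}
\item[(S)] $\nabla^2h_\theta\le0$ on $\supp\mu$ (\emph{static trap});
\item[(D)] $\dim W(\mu)\ge2$ and $\Delta h_\theta\le0$ on $\supp\mu$ (\emph{dynamic trap}).
\end{itemize}
We set $\cT(h):=\{\int h\dd\mu\mid\mu\text{ is a trap}\}$. A trap is \emph{strict} if its support is finite and, for some unit vectors $\theta,\eta\in W(\mu)$, one of the following holds:
\begin{itemize}
\item[(S$'$)] $\nabla^2h_\theta<0$ on $\supp\mu$;
\item[(D$'$)] at each $x\in\supp\mu$ we have $\Delta h_\theta(x)<0$, and the only common invariant subspaces of $\nabla^2h_\theta(x)$ and $\nabla^2h_\eta(x)$ are $\{0\}$ and $T_xM$.
\end{itemize}
\end{definition}

The set $\cT(h)$ does not depend on $c$ or $b$. It contains $\partial K$, because a measure whose output lies in $\partial K$ is carried by the global maxima of some $h_\theta$. If $n=1$ or $m=1$, then every trap is static.

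\begin{lemma}\label{Lem:closed}
\begin{enumerate}
\item The set $\{(h,r)\mid r\in\cT(h)\}$ is closed for the topology of $C^2(M;\R^m)\times\R^m$.
\item If $r\in\cT(h)$, then there are $\tilde h$, arbitrarily close to $h$ in $C^\infty$, for which $r$ is the output of a strict trap.
\end{enumerate}
\end{lemma}
\begin{proof}
We show (i). Conditions (S) and (D) can be written as
\[
 \int\big(|\nabla h_\theta|^2+\lambda_{\max}(\nabla^2h_\theta)^+\big)\dd\mu=0,\qquad
 \int\big(|\nabla h_\theta|^2+|\nabla h_\eta|^2+(\Delta h_\theta)^+\big)\dd\mu=0,
\]
for a unit vector $\theta$ and an orthonormal pair $\theta,\eta$, respectively. Both integrals are continuous in $(h,\mu,\theta,\eta)$, and $(\mu,\theta,\eta)$ ranges over a compact set.

We show (ii). By Carath\'eodory's theorem we may replace the trap by a measure with the same output which is carried by finitely many points $x_i$ of its support. In case (S), let $\tilde h=h+F_1\theta$. In case (D), let $\tilde h=h+F_1\theta+F_2\eta$ with $\theta,\eta\in W(\mu)$ orthonormal. Here $F_1,F_2$ are small functions which vanish together with their gradients at each $x_i$. Their Hessians at the $x_i$ can be any small symmetric operators. In case (S) we thus achieve (S$'$). In case (D) we arrange that $\nabla^2\tilde h_\theta(x_i)$ has negative trace and simple eigenvalues, and that in its eigenbasis no entry of $\nabla^2\tilde h_\eta(x_i)$ is zero. This gives (D$'$).
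\end{proof}

The next lemma explains why only the trace matters in (D). Trace conditions of this type are known from vibrational control and stabilization by noise~\cite{Meer80,ArnoCrau83}.

\begin{lemma}\label{Lem:stab}
Let $\mu$ be a strict trap. Then there is a smooth $1$-periodic $\bar u:\R\to W(\mu)$ such that $\xi'(s)=\nabla^2h_{\bar u(s)}(x)\,\xi(s)$ is exponentially stable for each $x\in\supp\mu$.
\end{lemma}
\begin{proof}
In case (S$'$) take $\bar u\equiv\theta$. In case (D$'$) let $A_1,A_2$ be the block diagonal matrices with blocks $\nabla^2h_\theta(x)$ and $\nabla^2h_\eta(x)$, $x\in\supp\mu$. Let $\fg$ be the Lie algebra they generate. Both $\fg$ and $[\fg,\fg]$ are invariant under transposition. Hence the orthogonal projection $A_0$ of $A_1$ onto $\fg\cap[\fg,\fg]^\perp$, for the Frobenius inner product, is symmetric. For $X,Y\in\fg$ we have
\[
 \langle[X^\top,A_0],Y\rangle=\langle A_0,[X,Y]\rangle=0 ,
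\]
so $A_0$ commutes with $\fg$. The eigenspaces of each block of $A_0$ are therefore invariant under both Hessians, and the block is a multiple of the identity. The blocks of $A_1-A_0\in[\fg,\fg]$ have trace zero, so this multiple is $\Delta h_\theta(x)/n<0$. Thus $\|e^{A_0}\|<1$.

The closure of the group generated by $e^{sA_1}$ and $e^{sA_2}$, $s\in\R$, is a Lie group whose Lie algebra contains $\fg$. It therefore contains $e^{A_0}$, and some finite product of these exponentials has norm less than one. We realize its factors one after another by bump functions multiplying $\theta$ or $\eta$, with disjoint supports in $(0,1)$, and extend periodically.
\end{proof}

\section{Solutions and their properties}\label{Sec:sol}

\begin{definition}
A \emph{solution} of~\eqref{eq:FP} on $[0,t_*)$ consists of $u\in L^\infty_{\rm loc}([0,t_*);\R^m)$ and a curve $p:[0,t_*)\to\cP_+$ which is locally Lipschitz in every $C^l(M)$ and satisfies~\eqref{eq:FP} for almost all $t$.
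\end{definition}

\begin{lemma}\label{Lem:local}
Let $\Omega\subset\R_{\ge0}\times L^2(M)$ be relatively open. Let $F:\Omega\to\R^m$ be locally bounded, measurable in $t$ and locally Lipschitz in $p$, locally uniformly in $t$. Let $p_0\in\cP_+$ with $(0,p_0)\in\Omega$. Then~\eqref{eq:FP} with $u=F(t,p)$ and $p(0)=p_0$ has a unique maximal solution, defined on some $[0,t_*)$. If $t_*<\infty$ and $u$ is bounded, then $p(t)$ has a limit $p(t_*)\in\cP_+$, and $(t_*,p(t_*))\notin\Omega$.
\end{lemma}
\begin{proof}
The operator $e^{tc\Delta}\Div$ has norm at most $Ct^{-1/2}$ on $L^2$, and $p\mapsto p\,(b+\nabla h_{F(t,p)})$ is locally Lipschitz in $L^2$. The contraction principle yields a unique maximal mild solution. It solves a linear parabolic equation in divergence form whose drift is locally bounded in time with values in every $C^l$. Linear regularity theory and the strong maximum principle show that it is a solution in the above sense. If $t_*<\infty$ and $u$ is bounded, this linear equation is solvable up to $t_*$. If $(t_*,p(t_*))$ were in $\Omega$, the solution could be continued.
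\end{proof}

Along a solution we write $\lambda=\lambda(p(t))$ and
\[
 v:=\big(u^\top G(p)u\big)^{1/2}=\Big(\int|\nabla h_u|^2p\Big)^{1/2}.
\]
Differential relations hold for almost all $t$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:basic}
 |u|\le v/\sqrt\lambda,\qquad\Big|\ddt\int Fp\Big|\le C_F(1+v)\quad\text{for }F\in C^\infty(M).
\end{equation}
We will twice use the envelope rule. If $s(t)=\min_z\phi(t,z)$ is attained at $z_0$ for $t=t_0$, and both $s$ and $\phi(\cdot,z_0)$ are differentiable at $t_0$, then their derivatives agree there.

\begin{lemma}\label{Lem:lambda}
If a solution satisfies $\int_{t-\tau}^t(\lambda^{-1}+v^2)\le L$, then $\lambda(p(t))^{-1}\le\tau^{-1}Le^{CL}$, where $C$ does not depend on $\tau$ or $L$.
\end{lemma}
\begin{proof}
Let $\eta$ be a unit eigenvector of $G(p)$ for $\lambda$. The envelope rule gives
\[
 \dot\lambda=\int p\,(c\Delta+b\cdot\nabla)|\nabla h_\eta|^2+2\int p\,\nabla h_u\cdot\nabla^2h_\eta\nabla h_\eta\ \ge\ -C-C\sqrt\lambda\,v .
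\]
Hence $\ddt\log\lambda^{-1}\le C(\lambda^{-1}+v^2)$. Integrate from a time in $[t-\tau,t]$ at which $\lambda^{-1}\le L/\tau$.
\end{proof}

We therefore need integral bounds for $\lambda^{-1}$. The ordinary entropy does not provide them. For $b=0$ its derivative is $-cI-\int p\,\Delta h_u$, and for a concentrated density with a fast output the second term can exceed the first. We construct functionals in which the compression and the expansion caused by $u$ cancel to leading order, for every $u$.

\begin{definition}\label{Def:storage}
A measure $\mu\in\cP$ \emph{admits local storage functions} if there is $\gamma>0$ with the following property. For every sufficiently small $\delta>0$ there are an open neighborhood $\mathcal U$ of $\mu$, functionals $\cH,D:\mathcal U\cap\cP_+\to[0,\infty)$ and a constant $C_\delta$ such that $D\ge\lambda^{-1}$ and $\cH^4\le C_\delta D$. Moreover, along every solution, as long as $p(t)\in\mathcal U$, the function $\cH$ is locally Lipschitz and
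\begin{equation}\label{eq:locstor}
 \dot\cH\le-\gamma D+\delta v^2+C_\delta .
\end{equation}
\end{definition}

It is essential that $\gamma$ does not depend on $\delta$. In the next two proofs, constants $C$ without a subscript do not depend on $\delta$ either.

\begin{lemma}\label{Lem:trace}
Suppose that for each $\theta\in W(\mu)\setminus\{0\}$ the function $\Delta h_\theta$ is positive somewhere on $\supp\mu$. Then $\mu$ admits local storage functions.
\end{lemma}
\begin{proof}
\emph{Step 1}: We choose a weight. The linear forms $\theta\mapsto\int\omega\Delta h_\theta\dd\mu$ on $W(\mu)$, with smooth $\omega\ge0$, form a convex cone. By assumption it lies in no closed half-space through the origin, so it is the whole dual space. In particular it contains $\theta\mapsto-\int\Delta h_\theta\dd\mu$. Hence there is a smooth $\omega\ge1$ with
\[
 \int\omega\,\Delta h_\theta\dd\mu=0\qquad\text{for all }\theta\in W(\mu).
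\]
The unit vectors $\theta\in\R^m$ with $|\int\omega\Delta h_\theta\dd\mu|\ge\delta/2$ form a compact set on which $\theta^\top G(\mu)\theta>0$. By continuity and homogeneity, for $p$ near $\mu$ and all $u\in\R^m$,
\begin{equation}\label{eq:cancel}
 \Big|\int\omega\,p\,\Delta h_u\Big|\le\delta|u|+C_\delta v .
\end{equation}

\emph{Step 2}: We bound $\lambda^{-1}$ by an argument of Cram\'er-Rao type. For a unit vector $\theta$ put $q=\theta^\top G(p)\theta$. Integration by parts gives
\[
 \int(\Delta h_\theta)^2p=-\int\nabla h_\theta\cdot\big(p\,\nabla\Delta h_\theta+\Delta h_\theta\nabla p\big)\le C\sqrt{q\,(1+I)} .
\]
The continuous function $(\theta,p)\mapsto\int(\Delta h_\theta)^2p+\sqrt q$ is positive at $p=\mu$ for all unit $\theta$. It is therefore bounded below for $p$ near $\mu$. Consequently $\lambda^{-1}\le D:=C_0(1+I)$ near $\mu$, with $C_0$ independent of $\delta$.

\emph{Step 3}: We show that, for all $p\in\cP_+$,
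\begin{equation}\label{eq:ell}
 \ell:=\Big(\int p\log^2p\Big)^{1/2}\le C(1+I)^{1/8}.
\end{equation}
The Sobolev inequality for $\sqrt p$ yields $a>1$ with $\int p^a\le C(1+I)^a$. For $0<s\le a-1$, Jensen's inequality gives $\int p^{1+s}\le(\int p^a)^{s/(a-1)}$. Since $p\log^2p\le C_s(1+p^{1+s})$, it suffices to take $s$ small.

\emph{Step 4}: Let $\cH=\int\omega\,(p\log p-p+1)\ge0$. Then $\cH\le C(1+\ell)$, so $\cH^4\le CD$. Moreover,
\begin{align*}
 \dot\cH&=\int\Big(\omega\frac{\nabla p}p+\log p\,\nabla\omega\Big)\cdot\big(-c\nabla p+pb+p\nabla h_u\big)\\
 &\le-cI+C\sqrt I+C\ell\,(\sqrt I+1+v)+Cv-\int\omega\,p\,\Delta h_u .
\end{align*}
Apply~\eqref{eq:cancel} together with $|u|\le\frac12(v^2+D)$. By~\eqref{eq:ell}, both $\ell^2$ and $\ell\sqrt I$ are $o(I)$ as $I\to\infty$. For $\delta C_0\le c/2$, Young's inequality thus gives $\dot\cH\le-\frac c2I+\delta v^2+C_\delta$. This is~\eqref{eq:locstor} with $\gamma=c/(2C_0)$.
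\end{proof}

If $W(\mu)$ is a line, then $h_\theta$ may contract volume on the whole support although $\mu$ is not a trap. In this case we measure the width of the density along single eigenvectors of the Hessian.

\begin{lemma}\label{Lem:line}
If $\dim W(\mu)=1$ and $\mu$ is not a trap, then $\mu$ admits local storage functions.
\end{lemma}
\begin{proof}
\emph{Step 1}: We decompose the input. Let $W(\mu)=\R\theta$ with $|\theta|=1$. For $p$ near $\mu$, the eigenvalue $\lambda(p)\le1$ is simple and all other eigenvalues of $G(p)$ are bounded away from zero. It has a unit eigenvector $\eta$ which depends smoothly on $G(p)$ and equals $\theta$ at $\mu$. Write $u=k\eta+u^\perp$ with $u^\perp\perp\eta$. From $v^2=k^2\lambda+(u^\perp)^\top Gu^\perp$ and~\eqref{eq:basic} we get
\begin{equation}\label{eq:split}
 |k|\sqrt\lambda\le v,\qquad|u^\perp|+|\dot\eta|\le C(1+v).
\end{equation}
We take $\mathcal U$ so small that $|\eta-\theta|\le\delta$.

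\emph{Step 2}: We localize in space. Condition (S) fails for both $\theta$ and $-\theta$. So there are $\gamma_0>0$ and compact sets $M_\pm\subset\supp\mu$ with $\mu(M_\pm)\ge\gamma_0$ such that $\pm\nabla^2h_\theta$ has an eigenvalue $\ge\gamma_0$ at each point of $M_\pm$. Choose disjoint finite index sets $J_\pm$ and, for $j\in J_\pm$, points $x_j\in M_\pm$ and smooth functions $\chi_j$ supported in the ball of radius $\delta$ around $x_j$, such that
\[
 \sum_{j\in J_\pm}\chi_j^2\le1\ \text{ on }M,\qquad\text{with equality on }M_\pm .
\]
Let $\mu_j=\int\chi_j^2\dd\mu$ and discard the indices with $\mu_j=0$. For $j\in J_\pm$ let $\nu_j$ be a unit eigenvector of $\nabla^2h_\theta(x_j)$ whose eigenvalue $a_j$ satisfies $\pm a_j\ge\gamma_0$, and put
\[
 \omega_j=\mu_j\Big/\sum_{i\in J_\pm}\mu_i|a_i| .
\]
Since $\gamma_0\le\sum_{i\in J_\pm}\mu_i\le1$, we have
\begin{equation}\label{eq:weights}
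 C^{-1}\mu_j\le\omega_j\le C\mu_j,\qquad\sum_j\omega_ja_j=0,\qquad\sum_j\omega_j|a_j|=2 .
\end{equation}
Here and below, sums over $j$ run through $J_+\cup J_-$.

Set $Z_j=\nu_j\cdot\nabla h_\eta$, which depends on time through $\eta$. For $\eta=\theta$ we have $\nabla Z_j(x_j)=a_j\nu_j$. Hence $|\nabla Z_j-a_j\nu_j|\le C\delta$ on $\supp\chi_j$. The function $\nabla Z_j\cdot\nabla h_{u^\perp}+\nu_j\cdot\nabla h_{\dot\eta}$ varies by at most $C\delta(1+v)$ on this set. Therefore, on $\supp\chi_j$,
\begin{equation}\label{eq:Z}
 \partial_tZ_j+\nabla h_u\cdot\nabla Z_j=ka_jZ_j+\beta_j+r_j,\qquad|r_j|\le C\delta\,\big(|k||\nabla h_\eta|+1+v\big),
\end{equation}
where $\beta_j$ does not depend on $x$. Since $\int|\nabla h_\eta|^2p=\lambda$, it follows from~\eqref{eq:split} that
\begin{equation}\label{eq:r}
 \sum_j\int\chi_j^2r_j^2\,p\le C\delta^2(1+v)^2 .
\end{equation}

\emph{Step 3}: We define modified variances. For $\Lambda>0$ let $\Theta(z)=z^2(1+\Lambda z^2)^{-\delta}$. For $\delta<1$ this function increases with $|z|$, and
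\begin{equation}\label{eq:Theta}
 0\le\Theta\le z^2,\qquad|z\Theta'-2\Theta|\le2\delta\,\Theta,\qquad|\Theta'|\le2\sqrt\Theta,\qquad\Theta''(0)=2 .
\end{equation}
Let
\[
 s_j=\min_{z\in\R}\int\chi_j^2\,\Theta(Z_j-z)\,p ,
\]
let $z_j$ be a minimizer, and put $Y_j=Z_j-z_j$. Then $|Y_j|\le C$ and $\int\chi_j^2\Theta'(Y_j)\,p=0$. We have $s_j>0$, because $p>0$ and $\nabla Z_j\neq0$ on $\supp\chi_j$ for small $\delta$. Comparison with $z=0$ shows that $s_j\le\lambda$ and $\sum_js_j\le2\lambda$. As $\Lambda\to\infty$, $\Theta$ tends to zero locally uniformly. We fix $\Lambda$, independently of $p$, so large that
\begin{equation}\label{eq:Lambda}
 \sum_j\Theta(Y_j)|\nabla\chi_j|^2\le\delta^2 .
\end{equation}
Now define
\[
 \cH=-\sum_j\omega_j\log s_j,\qquad D=\gamma_0^{-2}\sum_j\frac{\mu_j^2}{s_j}.
\]
By the Cauchy-Schwarz inequality, $D\ge\gamma_0^{-2}(\sum_j\mu_j)^2/\sum_js_j\ge\lambda^{-1}\ge1$. Also $0\le\cH\le C_\delta\log(2+D)$, so $\cH^4\le C_\delta D$.

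\emph{Step 4}: We differentiate. The $s_j$ are locally Lipschitz in time, and the envelope rule gives
\begin{align*}
 \dot s_j={}&\int p\,(c\Delta+b\cdot\nabla)\big(\chi_j^2\Theta(Y_j)\big)+\int\chi_j^2\Theta'(Y_j)\big(\partial_tZ_j+\nabla h_u\cdot\nabla Z_j\big)p\\
 &+2\int\chi_j\Theta(Y_j)\,\nabla\chi_j\cdot\nabla h_u\;p .
\end{align*}
Consider the first integral as $p\to\mu$. Then $s_j\to0$, and $Z_j$ tends to $Z_j^0=\nu_j\cdot\nabla h_\theta$, which vanishes on $\supp\mu$. Every limit point $z$ of $z_j$ thus satisfies $\mu_j\Theta(z)=0$, so $z_j\to0$. Hence $\chi_j^2\Theta(Y_j)\to\chi_j^2\Theta(Z_j^0)$ in $C^2$. On $\supp\mu$ this limit has gradient zero, and its Laplacian is $2\chi_j^2|\nabla Z_j^0|^2\ge\gamma_0^2\chi_j^2$ for small $\delta$. After shrinking $\mathcal U$, the first integral is therefore at least $\frac c2\gamma_0^2\mu_j$ whenever $|b|\le\bar b$.

In the second integral we insert~\eqref{eq:Z}. Terms independent of $x$ do not contribute, so we may drop $\beta_j$ and replace $ka_jZ_j$ by $ka_jY_j$. With~\eqref{eq:Theta} and the Cauchy-Schwarz inequality we obtain
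\[
 \dot s_j\ge\tfrac c2\gamma_0^2\mu_j+2ka_js_j-2\delta|ka_j|s_j-2\sqrt{s_j}\,\rho_j,
\]
where
\[
 \rho_j=\Big(\int\chi_j^2r_j^2\,p\Big)^{1/2}+\Big(\int\Theta(Y_j)|\nabla\chi_j|^2|\nabla h_u|^2p\Big)^{1/2}.
\]
By~\eqref{eq:r} and~\eqref{eq:Lambda}, $\sum_j\rho_j^2\le C\delta^2(1+v)^2$. Multiply the inequality for $\dot s_j$ by $-\omega_j/s_j$ and sum over $j$. By~\eqref{eq:weights} the terms $2k\omega_ja_j$ cancel. Since $|k|\le v\sqrt D$, there is $\gamma>0$, independent of $\delta$, with
\[
 \dot\cH\le-2\gamma D+C\delta(1+v)\sqrt D\le-\gamma D+C\delta^2(1+v^2).
\]
For small $\delta$ this implies~\eqref{eq:locstor}.
\end{proof}

We now glue the local functionals together. The resulting inequality holds for arbitrary inputs.

\begin{proposition}\label{Prop:storage}
Let $R\subset\R^m\setminus\cT(h)$ be compact and let $\eps>0$. Then there are a functional $\cV\ge0$ on $\{p\in\cP_+\mid\int hp\in R\}$ and a constant $C$ such that, along every solution whose output stays in $R$, $\cV$ is locally Lipschitz and
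\begin{equation}\label{eq:storage}
 \dot\cV\le-\lambda^{-1}-\cV^2+\eps v^2+C .
\end{equation}
\end{proposition}
\begin{proof}
The set $\mathcal M=\{\mu\in\cP\mid\int h\dd\mu\in R\}$ is compact and contains no trap. Each of its elements admits local storage functions, by Lemma~\ref{Lem:line} if $\dim W(\mu)=1$ and by Lemma~\ref{Lem:trace} otherwise. Take $\delta\le\gamma\eps/4$ and $\cV_\mu=2\cH/\gamma$. Since $D\ge\lambda^{-1}$ and $D\ge\cV_\mu^3-C$, on a neighborhood $\mathcal U_\mu$ of $\mu$ we have
\[
 \dot\cV_\mu\le-\lambda^{-1}-\cV_\mu^3+\tfrac\eps2v^2+C .
\]
The weak topology is generated by the maps $p\mapsto\int Fp$ with smooth $F$. So there is a nonnegative smooth function of finitely many such moments which is positive at $\mu$ and has support in $\mathcal U_\mu$. By compactness and normalization we obtain finitely many such functions $\phi_i$, with associated functionals $\cV_i$, which satisfy $\sum_i\phi_i^2=1$ on $\mathcal M$. By~\eqref{eq:basic}, $|\dot\phi_i|\le C(1+v)$. For $\cV=\sum_i\phi_i^2\cV_i$ we find
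\begin{align*}
 \dot\cV&\le-\lambda^{-1}-\sum_i\phi_i^2\cV_i^3+\tfrac\eps2v^2+C+C(1+v)\sum_i\phi_i\cV_i\\
 &\le-\lambda^{-1}-\sum_i\phi_i^2\big(\cV_i^3-C\cV_i^2\big)+\eps v^2+C .
\end{align*}
The claim follows from $\cV_i^3-C\cV_i^2\ge\cV_i^2-C'$ and $\sum_i\phi_i^2\cV_i^2\ge\cV^2$.
\end{proof}

\section{Exact tracking}\label{Sec:exact}

By~\eqref{eq:ydot}, a solution with $y(0)=\yr(0)$ satisfies $y=\yr$ if, and only if,
\begin{equation}\label{eq:inverse}
 u=G(p)^{-1}\big(\dot y_{\rm ref}-f\big).
\end{equation}
This law needs the model and the density. With it,~\eqref{eq:FP} becomes the Fokker-Planck equation with $m$ moment constraints, and $u$ is the Lagrange multiplier. The following is our first main result.

\begin{theorem}\label{Thm:exact}
Let $R\subset\R^m\setminus\cT(h)$ be compact.
\begin{enumerate}
\item For all $B,T>0$ there are $g,U>0$, depending only on $M,h,c,\bar b,R,B,T$, such that every solution with $y(t)\in R$ and $|\dot y(t)|\le B$ on $[0,t_*)$ satisfies
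\[
 \lambda(p(t))\ge g\quad\text{and}\quad|u(t)|\le U\qquad\text{for almost all }t\in[T,t_*).
\]
In particular,~\eqref{eq:FP} is uniformly minimum phase on $R$.
\item Let $\yr:\R_{\ge0}\to R$ be Lipschitz and let $p_0\in\cP_+$ with $\int hp_0=\yr(0)$. Then there is a unique solution on $\R_{\ge0}$ with $p(0)=p_0$ and $y=\yr$. Its input is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
We show (i). By~\eqref{eq:ydot}, $|Gu|\le B_1:=B+C$, and hence $v^2\le B_1^2/\lambda$. Proposition~\ref{Prop:storage} with $\eps=1/(2B_1^2)$ gives
\[
 \dot\cV\le-\tfrac12\lambda^{-1}-\cV^2+C_1
\]
for a constant $C_1>0$. Comparison yields $\cV(t)\le t^{-1}+\sqrt{C_1}$, whatever $\cV(0)$ is. For $t\ge T$, integration then gives
\[
 \int_{t-T/2}^t(\lambda^{-1}+v^2)\le2(1+B_1^2)\Big(\frac2T+\sqrt{C_1}+\frac{C_1T}2\Big).
\]
Lemma~\ref{Lem:lambda} provides $g$, and $|u|\le B_1/g$.

We show (ii). Apply Lemma~\ref{Lem:local} to~\eqref{eq:inverse} on the set where $G(p)$ is positive definite. By~(i), used with some $T<t_*$, the input of the maximal solution is bounded. Since $G$ is positive definite on $\cP_+$, Lemma~\ref{Lem:local} excludes $t_*<\infty$.
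\end{proof}

For $b=0$, slowly varying moments determine the whole density up to a small error. Let $\pi_\vartheta=e^{h_\vartheta}/\int e^{h_\vartheta}$. The map $\vartheta\mapsto\int h\pi_\vartheta$ is a diffeomorphism from $\R^m$ onto the interior of $K$~\cite{Barn78}; denote its inverse by $\vartheta(\cdot)$. The density $\pi_{\vartheta(r)}$ has maximal entropy among all densities with output $r$. We write $\KL(p\,|\,\pi)=\int p\log(p/\pi)$. The comparison of relative entropies below follows an idea used in~\cite{EberNiet17} for a prescribed mean.

\begin{corollary}\label{Cor:maxent}
Let $b=0$ and let $R\subset\R^m\setminus\cT(h)$ be compact.
\begin{enumerate}
\item For each $B>0$ there are $C,\gamma>0$ such that every solution with $y(t)\in R$ and $\|\dot y\|_\infty\le B$ satisfies
\[
 \KL\big(p(t)\,|\,\pi_{\vartheta(y(t))}\big)\le C\big(e^{-\gamma t}+\|\dot y\|_\infty^2\big),\qquad t\ge1 .
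\]
\item Let $\yr:[0,1]\to R$ be Lipschitz and let $p_0\in\cP_+$ with $\int hp_0=\yr(0)$. For every $\sigma>0$, the moment guided diffusion~\eqref{eq:FP},~\eqref{eq:inverse} with $c=\sigma^2$ has a unique solution $p^\sigma$ on $[0,1]$ starting at $p_0$. For $\sigma\ge1$ we have $\KL\big(p^\sigma(1)\,|\,\pi_{\vartheta(\yr(1))}\big)\le C\sigma^{-4}$, with $C$ independent of $\sigma$ and $p_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
We show (i). Denote the relative entropy by $H(t)$, and let
\[
 \hat\vartheta=-G(p)^{-1}\int p\,\Delta h,\qquad J=\int\big|\nabla\log(p/\pi_{\hat\vartheta})\big|^2p=I-\hat\vartheta^\top G\hat\vartheta .
\]
Then $\dot y=G(u-c\hat\vartheta)$, and so
\[
 \ddt\int p\log p=-cI+\hat\vartheta^\top Gu=-cJ+\hat\vartheta^\top\dot y .
\]
We have $H=\int p\log p-S(y)$, where $S(r)=\vartheta(r)^\top r-\log\int e^{h_{\vartheta(r)}}$ has gradient $\vartheta(r)$. Hence
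\[
 \dot H=-cJ+\big(\hat\vartheta-\vartheta(y)\big)^\top\dot y .
\]
For $t\ge\frac12$, both $\hat\vartheta$ and $u$ are bounded by Theorem~\ref{Thm:exact}. So is $\vartheta(y)$, because $R\cap\partial K=\emptyset$. The volume measure of $M$ satisfies a logarithmic Sobolev inequality~\cite{Roth81}, and such inequalities are stable under bounded changes of the potential~\cite{HollStro87}. Thus $\KL(p\,|\,\pi_{\hat\vartheta})\le CJ$. On the other hand,
\[
 \KL(p\,|\,\pi_{\hat\vartheta})=H+\KL(\pi_{\vartheta(y)}\,|\,\pi_{\hat\vartheta})\ge H+C^{-1}|\hat\vartheta-\vartheta(y)|^2,
\]
since $\log\int e^{h_\vartheta}$ is uniformly convex on bounded sets. By Young's inequality, $\dot H\le-\gamma H+C|\dot y|^2$.

It remains to bound $H(1)$. On $[\frac12,1]$ the entropy $E=\int p\log p\ge0$ satisfies $\dot E\le-cI+C\le-C^{-1}E^2+C$ by~\eqref{eq:ell}. Hence $E(1)\le C$ and $H(1)\le C$.

For (ii), extend $\yr$ by a constant. The curve $s\mapsto p^\sigma(s/\sigma^2)$ solves the problem with $c=1$ and the reference $\yr(s/\sigma^2)$. Apply Theorem~\ref{Thm:exact}\,(ii), and then~(i) at $s=\sigma^2$.
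\end{proof}

\section{Funnel control}\label{Sec:funnel}

We now replace~\eqref{eq:inverse} by the funnel controller
\begin{equation}\label{eq:funnel}
 u(t)=-\alpha\big(|w(t)|^2\big)\,w(t),\qquad w(t)=\varphi(t)\big(y(t)-\yr(t)\big),
\end{equation}
where $\alpha\in C^1([0,1);[1,\infty))$ is a bijection, hence increasing. This is the controller of~\cite{BergIlch21,Berg21} for a known control direction. It uses only the measured error. In the following second main result $\varphi$ may tend to infinity, in which case $e(t)\to0$ at the prescribed rate.

\begin{theorem}\label{Thm:funnel}
Let $R\subset\R^m\setminus\cT(h)$ be compact and let $B>0$. Let $\yr$ and $\psi=1/\varphi>0$ be Lipschitz on $\R_{\ge0}$ with $|\dot y_{\rm ref}|+|\dot\psi|\le B$. Assume that the closed ball of radius $\psi(t)$ around $\yr(t)$ lies in $R$ for all $t\ge0$. Then, for every $p(0)\in\cP_+$ with $\varphi(0)|e(0)|<1$, the closed-loop system~\eqref{eq:FP},~\eqref{eq:funnel} has a unique solution on $\R_{\ge0}$, and
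\begin{enumerate}
\item $u$ is bounded and $\sup_{t\ge0}\varphi(t)|e(t)|<1$;
\item $\limsup_{t\to\infty}|u(t)|\le U$, where $U$ depends only on $M,h,c,\bar b,R$ and $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1}: We find a storage function for the controller. Lemma~\ref{Lem:local}, on the set where $|w|<1$, yields a unique maximal solution on $[0,t_*)$. Its output lies in $R$. Let
\[
 \Psi(w)=\int_0^{|w|}\alpha(s^2)s\dd s,\qquad\cS=\psi\,\Psi(w).
\]
Then $\nabla\Psi(w)=-u$ and $0\le\Psi(w)\le|u||w|\le|u|$. Choose $B_1$, depending only on the data in~(ii), with $|f|+B+\psi\le B_1$. By~\eqref{eq:ydot} and~\eqref{eq:basic},
\[
 \dot\cS+\cS=-u^\top\dot e+\dot\psi\,\big(\Psi(w)-|u||w|\big)+\cS\le-v^2+B_1|u|\le-\tfrac12v^2+\tfrac12B_1^2\lambda^{-1}.
\]

\emph{Step 2}: We bound $\lambda$ from below. Take $\cV$ from Proposition~\ref{Prop:storage} with $\eps=1/(4B_1^2)$, and set $\cW=\cV+4\eps\cS$. Since $\cV^2\ge\cV-1$, we have
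\[
 \dot\cW\le-\cW-\tfrac12\lambda^{-1}-\eps v^2+C_1 ,
\]
where $C_1$ depends only on the data in~(ii). It follows that
\begin{equation}\label{eq:W}
 \cW(t)\le e^{-t}\cW(0)+C_1,\qquad\int_{t-\tau}^t\big(\tfrac12\lambda^{-1}+\eps v^2\big)\le\cW(t-\tau)+C_1\tau .
\end{equation}
Fix $\tau\in(0,t_*)$. Lemma~\ref{Lem:lambda} bounds $\lambda$ from below on $[\tau,t_*)$, and continuity does so on $[0,\tau]$. Thus $\lambda\ge g_0>0$ on $[0,t_*)$.

\emph{Step 3}: We show (i). Wherever $w\ne0$, we have
\begin{equation}\label{eq:w}
 \psi\,\ddt|w|=\ddt|e|-\dot\psi|w|\le B_1-\lambda|u| .
\end{equation}
Since $|u|$ is an increasing function of $|w|$, this gives $|u|\le\max\{|u(0)|,B_1/g_0\}$. Hence $\sup|w|<1$, and Lemma~\ref{Lem:local} shows that $t_*=\infty$.

\emph{Step 4}: We show (ii). For large $t$ we have $\cW(t-1)\le C_1+1$. By~\eqref{eq:W} with $\tau=1$ and Lemma~\ref{Lem:lambda}, eventually $\lambda\ge g$, where $g$ depends only on the data in~(ii). Let $U=(B_1+1)/g$. By~\eqref{eq:w}, from then on $\ddt|w|\le-1/B_1$ whenever $|u|\ge U$. So $|u|\le U$ after a finite time.
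\end{proof}

\section{Sharpness of the criterion}\label{Sec:sharp}

At a strict trap, an arbitrarily large input can act for an arbitrarily long time while the output moves at bounded speed.

\begin{proposition}\label{Prop:collapse}
Let $\mu$ be a strict trap with output $r$. Then there is $B>0$ such that for all $T,\eps>0$ there is a solution on $[0,T]$ with $|y-r|\le\eps$ and $|\dot y|\le B$ whose input is smooth and exceeds $1/\eps$ in norm somewhere in every interval of length $\eps$. In particular,~\eqref{eq:FP} is not uniformly minimum phase on any neighborhood of $r$.
\end{proposition}
\begin{proof}
Let $x_i$ be the points of $\supp\mu$ and let $d(x)$ be the distance to this set. Take $\bar u$ from Lemma~\ref{Lem:stab}. For $k\ge1+T$ let $u(t)=k\bar u(kt)$, and choose $p(0)\in\cP_+$ with $W_1(p(0),\mu)\le k^{-2}$. The solution is global by Lemma~\ref{Lem:local}. The constants below do not depend on $k$ or $T$.

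\emph{Step 1}: We show that $\int d^2p(t)\le C/k$ on $[0,T]$. Let $\zeta_i:M\to\R^n$ be smooth, agree with normal coordinates near $x_i$, and vanish near the other points of $\supp\mu$. With $H_i(s)=\nabla^2h_{\bar u(s)}(x_i)$ we have
\begin{equation}\label{eq:lin}
 \nabla h_{\bar u(s)}\cdot\nabla\zeta_i=H_i(s)\zeta_i+O(d^2)\qquad\text{on }M .
\end{equation}
By exponential stability, $Q_i'+H_iQ_i+Q_iH_i=-{\rm Id}$ has a periodic positive definite solution $Q_i$. On small disjoint balls around the $x_i$ put $E=\zeta_i^\top Q_i(kt)\zeta_i$. Let $\cL=\partial_t+c\Delta+(b+\nabla h_u)\cdot\nabla$. If the balls are small enough, then for some $a>0$,
\[
 \cL E\le-akE+C,\qquad\cL(E^3)\le-3akE^3+CE^2\le Ck^{-2}.
\]
Let $\Xi$ be smooth, concave and nondecreasing, equal to the identity near $0$ and constant on $[s_0,\infty)$. For small $s_0>0$, the functions $F_1=\Xi(E)$ and $F_3=\Xi(E^3)$ extend smoothly to $M$ by this constant. They are comparable to $d^2$ and $d^6$, respectively. By concavity,
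\[
 \cL F_3\le Ck^{-2},\qquad\cL F_1\le-akF_1+CkF_3+C .
\]
For the second inequality, note that $F_3$ is bounded below wherever $\Xi'(E)\ne1$. The first inequality gives
\[
 \int F_3\,p(t)\le C(1+T)k^{-2}\le C/k\qquad\text{on }[0,T].
\]
The second then gives $\int F_1\,p(t)\le C/k$.

\emph{Step 2}: We bound $\dot y$. By~\eqref{eq:lin} and Step~1, the vectors $z_i=\int\zeta_ip$ satisfy $\dot z_i=kH_i(kt)z_i+O(1)$ and $z_i(0)=O(k^{-2})$. Exponential stability yields $|z_i|\le C/k$. Each function $\nabla h_l\cdot\nabla h_{\bar u(s)}$ vanishes on $\supp\mu$. Up to $O(d^2)$, it is therefore a linear combination of the components of the $\zeta_i$ with bounded coefficients. Hence $|G(p)\bar u|\le C/k$, and $|\dot y|\le B$ with $B$ independent of $k$ and $T$.

\emph{Step 3}: We show that $y$ stays near $r$. Let $\hat h$ be smooth and equal to $h(x_i)$ near each $x_i$. Then $|h-\hat h|\le Cd$ and $|\cL\hat h|\le CkF_3$. By Step~1,
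\[
 |y(t)-r|\le Ck^{-1/2}+C(1+T)^2k^{-1}\qquad\text{on }[0,T].
\]
Since $\bar u\not\equiv0$, all claims follow for large $k$.
\end{proof}

\begin{theorem}\label{Thm:iff}
Fix $c$ and $\kappa$, and let $R\subset\R^m$ be compact. The following are equivalent.
\begin{enumerate}
\item $R\cap\cT(h)=\emptyset$.
\item There is a neighborhood $R'$ of $R$ such that, for every smooth $\tilde h$ sufficiently close to $h$ in $C^2$, system~\eqref{eq:FP} with observables $\tilde h$ is uniformly minimum phase on $R'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). By Lemma~\ref{Lem:closed}\,(i), some compact neighborhood $R'$ of $R$ is disjoint from $\cT(\tilde h)$ for all $\tilde h$ near $h$. Now apply Theorem~\ref{Thm:exact}. If (i) fails, then (ii) fails by Lemma~\ref{Lem:closed}\,(ii) and Proposition~\ref{Prop:collapse}.
\end{proof}

At static traps even global existence is lost.

\begin{proposition}\label{Prop:blowup}
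Let $\mu$ be a strict trap of type {\rm(S$'$)} with output $r$, and assume that all critical points of $h_\theta$ are nondegenerate. Then for each $\eps>0$ there are $p_0\in\cP_+$ and a Lipschitz reference with $\yr(0)=\int hp_0$ and $|\yr-r|\le\eps$ for which the input~\eqref{eq:inverse} becomes unbounded in finite time.
\end{proposition}
\begin{proof}
Let $W_1(p_0,\mu)\le\eps'$, and consider the maximal solution under the feedback $u=k\theta$ with $k=B/|G(p)\theta|$. Then $|\dot y|\le B+C$. The constants $C,\gamma$ below do not depend on $B$ or $\eps'$.

For each critical point of $h_\theta$ take normal coordinates which diagonalize the Hessian, and cut them off outside a small ball. This gives functions $\zeta_l$ and numbers $a_l\ne0$ with
\[
 \nabla h_\theta\cdot\nabla\zeta_l=a_l\zeta_l+O(|\nabla h_\theta|^2).
\]
Put $z_l=\int\zeta_lp$ and $q=\theta^\top G\theta$. As in Step~2 above, $|G\theta|\le C(q+\sum_l|z_l|)$. Moreover,
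\[
 \theta^\top\dot y\ge kq-C,\qquad\sgn(a_l)\,\ddt|z_l|\ge k|a_l||z_l|-C(kq+1).
\]
For a small fixed $\delta>0$, the function $\cW=\theta^\top y+\delta\sum_l\sgn(a_l)|z_l|$ thus satisfies $\dot\cW\ge\gamma k|G\theta|-C=\gamma B-C$ with $\gamma>0$.

Around each $x_i\in\supp\mu$ choose a cutoff $0\le\chi_i\le1$ which equals one near $x_i$ and is, on a neighborhood of its support, a nondecreasing function of $h_\theta$. We take the supports disjoint and so small that on them $h_\theta\le h_\theta(x_i)$ and all $\zeta_l$ with $a_l>0$ vanish. Since $\nabla\chi_i\cdot\nabla h_\theta\ge0$, we have $\int\chi_ip(t)\ge\mu(\{x_i\})-C(\eps'+t)$. As the total mass is one, this implies
\[
 \cW(t)\le\theta^\top r+C(\eps'+t),\qquad\text{whereas}\qquad\cW(0)\ge\theta^\top r-C\eps' .
\]
For a large fixed $B$ we conclude that $t_*\le C\eps'$. By Lemma~\ref{Lem:local}, $u$ is unbounded. Take $\yr=y$ on $[0,t_*)$, extend it by its limit, and choose $\eps'$ small.
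\end{proof}

Morse functions are dense, so the extra assumption can be achieved by a small perturbation away from $\supp\mu$. For $n=1$ or $m=1$, the criterion is therefore also sharp for global existence, up to small perturbations of $h$.

\section{Examples}\label{Sec:ex}

\subsection{Trigonometric moments}
Let $M=\R/2\pi\mathbb Z$ and $h=(\cos jx,\sin jx)_{1\le j\le N}$. The outputs are the first $N$ Kuramoto-Daido order parameters. The gain matrix can be singular even for $y=0$, for instance at the uniform measure on $2N$ equidistant points. Nevertheless, $\cT(h)=\partial K$ for every $N$.

To see this, let $F=h_\theta$ with $\theta\ne0$. Suppose that $F'$ has $n_1$ simple zeros with $F''<0$ and $n_2$ multiple zeros. By periodicity, $F'$ changes sign upwards at least $n_1$ times. Each such change occurs at a further simple zero or at a zero of multiplicity at least three. Since $F'$ has at most $2N$ zeros with multiplicity, $2n_1+2n_2\le2N$. So a trap is carried by at most $N$ points $x_i$. The nonconstant, nonnegative trigonometric polynomial $\prod_i(1-\cos(x-x_i))$ has degree at most $N$ and vanishes at these points. Hence the output of the trap lies in $\partial K$.

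Theorems~\ref{Thm:exact} and~\ref{Thm:funnel} and Corollary~\ref{Cor:maxent} thus apply to every compact subset of the interior of $K$.

\subsection{Spheres}
Let $M=S^n$. Both (S) and (D) imply $\Delta h_\theta\le0$ on the support. For the magnetization $h(x)=x$, the critical points of $h_\theta$ are $\pm\theta$, and $\Delta h_\theta=-nh_\theta$. The only traps are the Dirac measures, so $\cT(h)=\partial K$.

For the alignment tensor, $h_\theta(x)=x^\top Ax$ with $A$ symmetric and traceless, and $\Delta h_\theta=-2(n+1)h_\theta$. A trap is carried by eigenvectors of some $A\ne0$ with nonnegative eigenvalues. These lie in a hyperplane, so the matrix of second moments is singular. Again $\cT(h)=\partial K$.

\subsection{A dynamic trap on the torus}
Let $M=(\R/2\pi\mathbb Z)^2$ and $h=(\cos x_1,\sin x_1,\cos x_2,\sin x_2)$, so that $K$ is a product of two discs. Every critical point of $h_\theta$ with $\nabla^2h_\theta\le0$ is a global maximum, whatever the metric. Static traps therefore have their outputs in $\partial K$. Now choose the metric with inverse
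\[
 \begin{pmatrix}2+\cos x_1&1/2\\1/2&2+\cos x_2\end{pmatrix},
\]
and let $\mu=\frac12(\delta_{(0,\pi)}+\delta_{(\pi,0)})$. At both points the functions $\cos x_1$ and $\cos x_2$ are critical, their Hessian operators have no common eigenvector, and $\Delta(\cos x_1+\cos x_2)=-2$. So $\mu$ is a strict trap with output zero. By Proposition~\ref{Prop:collapse}, the system is not uniformly minimum phase near the centre of $K$.

\subsection{Collapse of an Ornstein-Uhlenbeck process}
The same mechanism causes blow-up in finite time for the process studied in~\cite{Berg21}. On $\R^2$ take $b=-\Gamma x$ with $\Gamma=\Gamma^\top>0$, and $h=(\frac12x_1^2-x_2^2,\ x_1x_2)$. Then $\nabla h_u=H_ux$ with
\[
 H_u=\begin{pmatrix}u_1&u_2\\u_2&-2u_1\end{pmatrix}.
\]
This matrix is indefinite for all $u\ne0$, so no $h_u$ with $u\ne0$ has a local maximum. For an initial density with finite second moments, their matrix $\Sigma$ obeys
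\[
 \dot\Sigma=(H_u-\Gamma)\Sigma+\Sigma(H_u-\Gamma)+2c\,{\rm Id}.
\]
Condition (D$'$) holds at the origin. By the proof of Lemma~\ref{Lem:stab} and a rescaling of time, there is a periodic $\bar u$ for which the transition matrix of $H_{\bar u(s)}$ from $s'$ to $s$ has norm at most $Ce^{-(s-s')}$. Let
\[
 u(t)=(1-t)^{-1}\,\bar u\big(-\log(1-t)\big),\qquad0\le t<1 .
\]
By Gr\"onwall's lemma, the transition matrix of $H_{u(t)}-\Gamma$ from $t'$ to $t$ has norm at most $C(1-t)/(1-t')$. Variation of constants gives $\|\Sigma(t)\|=O(1-t)$. Hence $\dot\Sigma$ is bounded, and the output, which is linear in $\Sigma$, is Lipschitz on $[0,1]$. For $t<1$ the gain matrix is a smooth, positive definite function of $\Sigma$, so $u$ is the only input which produces this output. Tracking this Lipschitz reference exactly thus requires an unbounded input and drives the density to $\delta_0$ at time one.

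\begin{thebibliography}{99}\small
\bibitem{ArnoCrau83} L.~Arnold, H.~Crauel, and V.~Wihstutz, \emph{Stabilization of linear systems by noise}, SIAM J. Control Optim., 21 (1983), pp.~451--461.
\bibitem{Barn78} O.~Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.
\bibitem{Berg21} T.~Berger, \emph{Funnel control of the Fokker-Planck equation for a multi-dimensional Ornstein-Uhlenbeck process}, SIAM J. Control Optim., 59 (2021); arXiv:2005.13377.
\bibitem{BergIlch21} T.~Berger, A.~Ilchmann, and E.~P. Ryan, \emph{Funnel control of nonlinear systems}, Math. Control Signals Systems, 33 (2021), pp.~151--194.
\bibitem{BergNues22} T.~Berger and F.~N\"uske, \emph{Funnel control for Langevin dynamics}, arXiv:2211.07232.
\bibitem{DreyHuth15} W.~Dreyer, R.~Huth, A.~Mielke, J.~Rehberg, and M.~Winkler, \emph{Global existence for a nonlocal and nonlinear Fokker-Planck equation}, Z. Angew. Math. Phys., 66 (2015), pp.~293--315.
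\bibitem{EberNiet17} S.~Eberle, B.~Niethammer, and A.~Schlichting, \emph{Gradient flow formulation and longtime behaviour of a constrained Fokker-Planck equation}, Nonlinear Anal., 158 (2017); arXiv:1612.01427.
\bibitem{HollStro87} R.~Holley and D.~Stroock, \emph{Logarithmic Sobolev inequalities and stochastic Ising models}, J. Stat. Phys., 46 (1987), pp.~1159--1194.
\bibitem{IlchRyan02} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, \emph{Tracking with prescribed transient behaviour}, ESAIM Control Optim. Calc. Var., 7 (2002), pp.~471--493.
\bibitem{KaliMosc26} D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, \emph{Feedback control and local convexification of Wasserstein gradient flows}, arXiv:2603.13588.
\bibitem{LempCuve26} E.~Lempereur, N.~Cuvelle-Magar, F.~Coeurdoux, S.~Mallat, and E.~Vanden-Eijnden, \emph{MGD: Moment guided diffusion for maximum entropy generation}, arXiv:2602.17211.
\bibitem{LibeMors02} D.~Liberzon, A.~S. Morse, and E.~D. Sontag, \emph{Output-input stability and minimum-phase nonlinear systems}, IEEE Trans. Automat. Control, 47 (2002), pp.~422--436.
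\bibitem{Meer80} S.~M. Meerkov, \emph{Principle of vibrational control: theory and applications}, IEEE Trans. Automat. Control, 25 (1980), pp.~755--762.
\bibitem{Paul90} W.~Paul, \emph{Electromagnetic traps for charged and neutral particles}, Rev. Mod. Phys., 62 (1990), pp.~531--540.
\bibitem{Roth81} O.~S. Rothaus, \emph{Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities}, J. Funct. Anal., 42 (1981), pp.~102--109.
\end{thebibliography}

\end{document}
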